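# On computing a nearly best multilinear rank approximation of a Gaussian tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequentially truncated multilinear singular value decomposition (ST-MLSVD) showed that the quality of a Tucker approximation depends on the order in which its factor matrices are computed. We prove that, for a Gaussian tensor, a suitable order leads almost to the global optimum. Let a tensor of fixed order $d\ge3$ have independent standard normal entries and mode lengths proportional to $n$, and let the target ranks be proportional to $r$. For every $\eta>0$ there is an $r_0$ such that, for $r_0\le r\le n^{1/(d+70)}$, our algorithm captures at least $1-\eta$ times the squared norm of the best approximation, with probability tending to one as $n\to\infty$. It uses $O(r)$ tensor–vector products, with a constant that depends on $\eta$. For large $r$ in this range, the optimal squared norm is asymptotic to an explicit constant times $nr$. For cubic tensors with equal ranks, this constant is about $8.24$ if $d=3$ and grows like $d\log d$, whereas the truncated MLSVD and the ST-MLSVD reach at most $4$. At rank one, no method that uses $o(n)$ tensor–vector products exceeds $4(d-1)$, which is strictly below the optimum.

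**Key words.** tensor, multilinear rank, Tucker decomposition, processing order, random tensor, spatial coupling

**AMS subject classifications.** 15A69, 65F99, 60G15, 68Q87, 82B44

## 1. Introduction

We study the best rank-$(r_1,\dots,r_d)$ approximation of a tensor $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$. Finding it amounts to solving

$$
\operatorname{opt}(\mathcal A):=\max_{U_1,\dots,U_d}\|(U_1^T,\dots,U_d^T)\cdot\mathcal A\|_F,\tag{1.1}
$$

where $U_k\in\mathbb R^{n_k\times r_k}$ has orthonormal columns. We call the square of the objective the *captured energy*. It equals $\|\mathcal A\|_F^2$ minus the squared approximation error.

Problem (1.1) is NP-hard, even at rank one [12]. The usual methods are the truncated MLSVD (T-MLSVD) [6], the higher-order orthogonal iteration (HOOI) [7], and the ST-MLSVD of Vannieuwenhoven, Vandebril and Meerbergen [23]. Their squared errors are within a factor $d$ of optimal, and this factor is tight [8]. The guarantee says nothing about a strongly truncated tensor whose error is close to its norm. Yet this is where the experiments in [23], including those with Gaussian core tensors, showed large differences between the methods. Those experiments used HOOI as a substitute for the unknown optimum, and also showed that the processing order matters. They suggest two questions. What is the optimum for a typical tensor, and can some order of computation reach it?

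We answer both for *Gaussian tensors*, whose entries are independent standard normal variables. Fix $d\ge3$ and positive integers $\nu_k,\rho_k$, and put

$$
n_k=\nu_kn,\qquad r_k=\rho_kr,\qquad N=n_1\cdots n_d .
$$

The explicit constant $\Lambda$ below is defined in Section 2.2.

**Theorem 1.1** (Nearly best approximation). *For every $\eta>0$ there are an integer $r_0$ and parameters for Algorithm 1, depending only on $d$, $\eta$ and the $\nu_k,\rho_k$, such that the following hold with probability tending to one as $n\to\infty$.*

1. *If $r_0\le r=o(n)$, then Algorithm 1 captures an energy of at least $(1-\eta)\Lambda^2nr$. It uses $O(r)$ tensor–vector products and $O(rN)$ operations.*
2. *If $1\le r\le n^{1/(d+70)}$, then $\operatorname{opt}(\mathcal A)^2\le(1+\eta)\Lambda^2nr$.*

The rank-one case points the other way. For a cubic tensor, the optimal energy at rank one is asymptotic to $\Lambda^2n$ [2, 5], a value governed by the ground state of the spherical $d$-spin model [1, 4]. Algorithms with a dimension-free Lipschitz dependence on the tensor stop at $4(d-1)n$ [13], which is smaller by a factor asymptotic to $\frac14\log d$. Theorem 1.1 shows that this obstruction disappears at large rank. We know of no earlier polynomial-time method that provably approaches the optimum of (1.1) for Gaussian tensors of order at least three. The random matrix analysis in [15] concerns tensors with a planted signal.

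The algorithm combines two known ideas. The first is to build a vector from orthogonal increments, as in spin glass optimization [13, 16, 21]. Our increments come from a tensor Krylov recursion similar to those in [19]. The second is spatial coupling, which was developed for error-correcting codes [14, 25] and has been studied for constraint satisfaction [11] and spin glasses [3]. In those works the *instance* is redesigned as a chain. The new observation is that (1.1) needs no redesign: the chain can be placed in the core tensor, which we are free to choose. The columns of the factor matrices are then completed one after another along this chain.

Section 2 collects preliminaries. Section 3 presents the algorithm and proves the first part of Theorem 1.1. Section 4 proves the second part. Section 5 gives limits for the (S)T-MLSVD and for rank one, and Section 6 concludes.

Tensors are written in calligraphic letters, matrices in upper case and vectors in bold. We write $(U_1,\dots,U_d)\cdot\mathcal C$ for multilinear multiplication and $\mathcal A_{(k)}$ for the mode-$k$ unfolding. A *tensor–vector product* is a vector $\mathcal A_{(k)}\bigotimes_{j\ne k}\mathbf v_j$. The norm $\|\cdot\|$ is Euclidean or spectral. The letter $K$ denotes constants independent of $n$ and $r$, which may change from line to line.

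## 2. Preliminaries

### 2.1. Gaussian tensors

We use two standard properties.

**Property 2.1** (Adaptive measurements). *Let $W_1,W_2,\dots$ be mutually orthogonal subspaces, where $W_t$ is determined by the projections of a Gaussian tensor onto $W_1,\dots,W_{t-1}$. Given these projections, the projection onto $W_t$ is a standard Gaussian vector in $W_t$.*

*Proof.* By induction on $t$, the component orthogonal to $W_1+\dots+W_{t-1}$ is conditionally standard Gaussian. ∎

**Property 2.2** (Concentration [24]). *An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean with sub-Gaussian tails of variance parameter $O(L^2)$. If $G$ is a Gaussian matrix with $n$ rows, $\mathbf g$ a standard Gaussian vector and $\mathcal V$ a bounded set, then*

$$
\mathbb E\sup_{\mathbf v\in\mathcal V}\big|\|G\mathbf v\|-\sqrt n\|\mathbf v\|\big|\le K\,\mathbb E\sup_{\mathbf v\in\mathcal V}|\langle\mathbf g,\mathbf v\rangle| .
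$$

The number $\operatorname{opt}(\mathcal A)$ is also the maximum of $\langle\mathcal A,(U_1,\dots,U_d)\cdot\mathcal C\rangle$ over $\|U_k\|\le1$ and $\|\mathcal C\|_F\le1$. Let $\Omega$ be a product of spectral-norm $\varepsilon$-nets of the sets of matrices with orthonormal columns. Let $\Gamma$ be an $\varepsilon$-net of the cores of unit norm. We may take $|\Omega|\le(3/\varepsilon)^{\sum n_kr_k}$ and $|\Gamma|\le(3/\varepsilon)^{\prod r_k}$. Replacing the $d+1$ arguments one at a time gives

$$
(1-(d+1)\varepsilon)\operatorname{opt}(\mathcal A)\le\max_{\mathcal C\in\Gamma,\ U\in\Omega}\langle\mathcal A,(U_1,\dots,U_d)\cdot\mathcal C\rangle .\tag{2.1}
$$

Hence, for a Gaussian tensor of any fixed order and any size,

$$
\mathbb E\operatorname{opt}(\mathcal A)\le K\Big(\prod_kr_k+\sum_kn_kr_k\Big)^{1/2}.\tag{2.2}
$$

### 2.2. The limiting constant

For $z>0$, let

$$
J(z)=\int_0^1\frac{q\,\mathrm dq}{1+z(1-q)}=\frac{(1+z)\log(1+z)-z}{z^2}.
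$$

This function decreases strictly from $1/2$ to $0$. Define $m,z_1,\dots,z_d>0$ and $\Lambda$ by

$$
\nu_k\rho_k\,z_k^2=m^2(1+z_k),\qquad\sum_kJ(z_k)=1,\qquad\Lambda=m\Big(1+\sum_k\frac1{z_k}\Big).\tag{2.3}
$$

The first equation makes each $z_k$ a continuous increasing function of $m$, with range $(0,\infty)$. Since $d/2>1$, the second has exactly one solution. Related formulas for rank one appear in [4, 22]. Put

$$
\phi_k(q)=\frac q{1+z_k(1-q)},
$$

an increasing bijection of $[0,1]$.

**Lemma 2.3** (Two properties of the profiles). *For all $q_1,\dots,q_d\in[0,1]$,*

$$
\sum_k\sqrt{\nu_k\rho_k}\int_0^1\sqrt{\phi_k'}=\Lambda,\qquad
\sum_k\int_{q_k}^1\phi_k\le1-\prod_kq_k .\tag{2.4}
$$

*Proof.* We have $\int_0^1\sqrt{\phi_k'}=\sqrt{1+z_k}\,\log(1+z_k)/z_k$. By (2.3), the $k$th term of the first sum is $m(J(z_k)+1/z_k)$, which gives the equality.

Let $p_k=1/J(z_k)>2$. The difference $\phi_k(u)-u^{p_k-1}$ has the sign of $1-u^{p_k-2}(1+z_k-z_ku)$. The function $u^{p_k-2}(1+z_k-z_ku)$ equals $0$ at $0$ and $1$ at $1$, and its derivative changes sign at most once, from positive to negative. So the difference changes sign at most once on $(0,1)$, from positive to negative. Its integral over $[0,1]$ is zero, whence $\int_0^q\phi_k\ge q^{p_k}/p_k$. As $\sum_k1/p_k=1$, Young's inequality gives $\sum_k\int_0^{q_k}\phi_k\ge\prod_kq_k$. Subtract this from $\sum_k\int_0^1\phi_k=1$. ∎

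*Example.* In the *cubic case* $\nu_k=\rho_k=1$, all $z_k$ equal the root $z$ of $J(z)=1/d$, and

$$
\Lambda^2=\frac{(d+z)^2}{1+z}=4(d-1)+\frac{(z-d+2)^2}{1+z}.
$$

The sign change in the proof must occur, which forces $z>d-2$. Thus $\Lambda^2>4(d-1)$. For $d=3,4,10$, the values of $\Lambda^2$ are about $8.24$, $12.9$ and $45.6$. As $d\to\infty$, both $z$ and $\Lambda^2$ are asymptotic to $d\log d$. ♦

## 3. Sequentially grown factor matrices

We fix a core tensor in advance and let the squared length $q$ of each column grow from $0$ to $1$. A column grows in the direction obtained by contracting $\mathcal A$ with the core and the current columns of the other modes.

The motivation is as follows. If all columns grow together, this contraction has variance proportional to $q^{d-1}$, which leads to the value $4(d-1)$. To reach $\Lambda^2$, the variance should follow $\phi_k(q)$, which is larger for small $q$. A banded core provides the difference, because a short column then interacts with longer neighbors.

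### 3.1. Definition

Choose $\varepsilon\in(0,1)$, an integer $w>d^2/\varepsilon$, and a prime $p>\max\{d,\,2w\max_k\rho_k\}$. A chain length $L>w$ and a number of sweeps $T$ will be chosen later.

*The core.* Index the columns of mode $k$ by pairs $(b,\ell)$, with $1\le b\le\rho_kL$ and $\ell\in\mathbb Z_p$. The *position* of this column is $\lceil b/\rho_k\rceil$. For positions $x_1,\dots,x_d$, put

$$
\omega(x_1,\dots,x_d)=w^{-d}\,\#\{y\in\mathbb Z:\ y-w<x_k\le y\text{ for all }k\}.
$$

For every $(b_1,\dots,b_d)$, with positions $x_k$ and sum $s=\sum_kb_k$, and every $\ell\in\mathbb Z_p$, set the entry with indices

$$
(b_1,\ell+s),\ (b_2,\ell+2s),\ \dots,\ (b_d,\ell+ds)
$$

equal to $\big(\omega(x_1,\dots,x_d)/\prod_k\rho_k\big)^{1/2}$. All other entries are zero. Let $\mathcal C$ be the direct sum of $\lfloor r/(pL)\rfloor$ copies of this tensor. It has at most $r_k$ indices in mode $k$.

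*The schedule.* Let $q_{k,x}$ be the squared length prescribed for the mode-$k$ columns at position $x$. Initially, $q_{k,x}=1$ for $x\le w$ and $q_{k,x}=0$ for $x>w$, where $x\in\mathbb Z$. Define

$$
\bar q_{j,y}=\frac1w\sum_{x=y-w+1}^yq_{j,x},\qquad
\xi_{k,x}=\frac1w\sum_{y=x}^{x+w-1}\prod_{j\ne k}\bar q_{j,y}.
$$

One *sweep* performs, for $k=1,\dots,d$ in turn, the updates

$$
q_{k,x}\leftarrow\phi_k^{-1}\Big(\min\Big\{1,\frac{\xi_{k,x}}{1-\varepsilon}\Big\}\Big),\qquad w<x\le L.\tag{3.1}
$$

The updates are continuous and order preserving, so every $q_{k,x}$ is nondecreasing from sweep to sweep. The schedule does not depend on $\mathcal A$.

*The columns.* Let $U_k$ be the matrix with the current columns $\mathbf u_{k,i}$. Let $\mathbf f_{k,i}$ be the $i$th column of $\big(\bigotimes_{j\ne k}U_j\big)\mathcal C_{(k)}^T$.

---

**Algorithm 1** Growing the factor matrices

1. In each mode $k$, set the columns at positions $x\le w$ equal to distinct standard basis vectors, and the others to zero. Let $V_k$ be their span.
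2. Repeat $T$ times, for $k=1,\dots,d$:
   - Apply (3.1) in mode $k$.
   - For each column $i$ whose prescribed squared length increased, say by $a^2$ with $a>0$, perform the following *step*. Let $\mathbf g$ be the projection of $\mathcal A_{(k)}\mathbf f_{k,i}$ onto $V_k^\perp$. Set $\mathbf u_{k,i}\leftarrow\mathbf u_{k,i}+a\,\mathbf g/\|\mathbf g\|$ and $V_k\leftarrow V_k+\operatorname{span}\{\mathbf g\}$.
3. For each $k$, return an orthonormal basis of an $r_k$-dimensional space containing the columns of $U_k$.

---

Every step adds a direction orthogonal to all earlier ones in its mode. Hence the columns of $U_k$ remain mutually orthogonal and have the prescribed lengths.

### 3.2. Basic properties

**Lemma 3.1** (Orthogonality of the contractions). *We have $\|\mathcal C\|_F^2\le r$. Let $i$ be a mode-$k$ column at position $x>w$, and consider two times $t\le t'$ at which mode $k$ is being processed. Then, for every mode-$k$ column $i'$,*

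$$
\langle\mathbf f_{k,i}(t),\mathbf f_{k,i'}(t')\rangle=\delta_{ii'}\,\xi_{k,x}(t)/\rho_k .
$$

*Proof.* We first show that two nonzero entries of $\mathcal C$ cannot differ in mode $k$ alone. Since $d\ge3$, such entries agree in two distinct modes $j,j'$. As $p$ is a prime exceeding $d$, they have the same $s$ modulo $p$ and the same $\ell$. So their values of $b_k$ are congruent modulo $p$. Both positions in mode $k$ are at distance less than $w$ from $x_j$. The two values of $b_k$ thus differ by less than $2w\rho_k<p$, and the entries coincide.

Two columns of mode $j$, taken at times $t$ and $t'$, are orthogonal unless they have the same index. In that case their inner product is the squared length at time $t$. The previous paragraph therefore settles the case $i\ne i'$.

For $i=i'$, each choice of $(b_j)_{j\ne k}$ gives exactly one of the listed entries in slice $i$. The inner product is therefore

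$$
\frac1{\rho_k}\sum_{(x_j)_{j\ne k}}\omega(x_1,\dots,x_d)\prod_{j\ne k}q_{j,x_j}(t)=\frac{\xi_{k,x}(t)}{\rho_k}.
$$

The same sum, with all $q$ replaced by $1$, shows that each slice has squared norm at most $1/\rho_k$. There are at most $\rho_kr$ slices. ∎

Call a position $x$ *complete* if $q_{k,x}=1$ for all $k$. The next lemma shows that completion travels along the chain. Its proof adapts the shift argument for coupled recursions in [25].

**Lemma 3.2** (The front advances). *There is a $T_0$, independent of $L$, such that all positions $x\le L-dwT_0$ are complete after $T_0L$ sweeps.*

*Proof.* First take $L=\infty$. Each $q_{k,x}$ is nonincreasing in $x$ and converges as the number of sweeps grows. For the moment, let $q$, $\bar q$ and $\xi$ denote the limits, which form a fixed point of (3.1). Put

$$
q_k^\infty=\lim_{x\to\infty}q_{k,x},\qquad D=1-\prod_kq_k^\infty,\qquad\Delta q_{k,x}=q_{k,x-1}-q_{k,x}\ge0,
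$$

and define $\Delta\bar q_{k,y}\in[0,1/w]$ in the same way.

If $\Delta q_{k,x}>0$, then $q_{k,x}<1$, so $\xi_{k,x}=(1-\varepsilon)\phi_k(q_{k,x})$. As $\phi_k$ is increasing, (2.4) gives

$$
S:=\sum_k\sum_x\xi_{k,x}\,\Delta q_{k,x}\le(1-\varepsilon)\sum_k\int_{q_k^\infty}^1\phi_k\le(1-\varepsilon)D .
$$

Interchanging the sums in the definition of $\xi$ shows that $S=\sum_y\sum_k\Delta\bar q_{k,y}\prod_{j\ne k}\bar q_{j,y}$. Changing one factor at a time, we also find

$$
\prod_k\bar q_{k,y-1}-\prod_k\bar q_{k,y}\le\sum_k\Delta\bar q_{k,y}\Big(\prod_{j\ne k}\bar q_{j,y}+\frac dw\Big).
$$

Sum over $y$ and use $1-q_k^\infty\le D$. This yields

$$
D\le S+\frac dw\sum_k(1-q_k^\infty)\le\Big(1-\varepsilon+\frac{d^2}w\Big)D .
$$

Since $w>d^2/\varepsilon$, we get $D=0$. Thus all limits $q_{k,x}$ and $\xi_{k,x}$ equal $1$. In particular, every $\xi_{k,w+1}$ exceeds $1-\varepsilon$ after finitely many sweeps. So position $w+1$ is complete after some number $T_0$ of sweeps.

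Each update reads positions at distance less than $w$. The same conclusion therefore holds for every finite $L\ge w+1+dwT_0$. Now suppose that all positions up to $x\ge w$ are complete and that $x+1+dwT_0\le L$. The current state dominates the initial state shifted by $x-w$. By monotonicity, position $x+1$ is complete $T_0$ sweeps later. Induction finishes the proof. ∎

### 3.3. Captured energy

We take $T=T_0L$. The analysis rests on a telescoping sum, like the error formula in [23, Theorem 4.1].

*Proof of Theorem 1.1, part 1.* Number the steps by $t$. Let $\mathbf h_t$ be the change of $\mathbf f_{k,i}$ since the previous step for the same column, or $\mathbf f_{k,i}$ itself at its first step. By Lemma 3.1, the vectors $\mathbf h_t$ belonging to one mode are mutually orthogonal.

Suppose that step $t$ raises a squared length from $q$ to $q'$. Since $q<1$, the value of $\xi$ at the previous step was $(1-\varepsilon)\phi_k(q)$; at a first step we take it to be $0$. The present value is at least $(1-\varepsilon)\phi_k(q')$. By the Cauchy–Schwarz inequality,

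$$
a_t\|\mathbf h_t\|\ge\sqrt{\frac{1-\varepsilon}{\rho_k}}\sqrt{(q'-q)(\phi_k(q')-\phi_k(q))}\ge\sqrt{\frac{1-\varepsilon}{\rho_k}}\int_q^{q'}\sqrt{\phi_k'}.\tag{3.2}
$$

The previous value of $\mathcal A_{(k)}\mathbf f_{k,i}$ already lies in $V_k$. Hence $\mathbf g_t$ is the projection of $\mathcal A_{(k)}\mathbf h_t$ onto $V_k^\perp$. In other words, step $t$ measures the projection of $\mathcal A$ onto $W_t=V_k^\perp\otimes\mathbf h_t$, with $V_k^\perp$ placed in mode $k$.

These subspaces are mutually orthogonal. For two steps in the same mode, this follows from the orthogonality of the $\mathbf h_t$. If an earlier step $s$ belongs to another mode, then the mode-$k$ vectors of every tensor in $W_s$ lie in the current $V_k$, so $W_s\perp W_t$.

By Property 2.1, $\|\mathbf g_t\|^2/\|\mathbf h_t\|^2$ is a chi-square variable with at least $n_k-(T+1)r_k=(1-o(1))n_k$ degrees of freedom. There are $O(r)$ steps. So, with probability tending to one, all steps satisfy

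$$
\|\mathbf g_t\|\ge(1-o(1))\sqrt{n_k}\,\|\mathbf h_t\| .\tag{3.3}
$$

Let $\mathcal Y=(U_1,\dots,U_d)\cdot\mathcal C$. Step $t$ increases $\langle\mathcal A,\mathcal Y\rangle$ by exactly $a_t\|\mathbf g_t\|$. Always $\|\mathcal Y\|_F\le\|\mathcal C\|_F\le\sqrt r$. The initial $\mathcal Y$ is deterministic, so the initial inner product is $o(r\sqrt n)$ in probability.

Choose $L$, and then $r_0$, so large that for $r\ge r_0$

$$
p\,(L-w-dwT_0)\lfloor r/(pL)\rfloor\ge(1-\varepsilon)r .
$$

By Lemma 3.2, at least $(1-\varepsilon)\rho_kr$ columns of mode $k$ then grow from length $0$ to length $1$. Summing (3.2) and (3.3), and using (2.4), gives for the final $\mathcal Y$

$$
\langle\mathcal A,\mathcal Y\rangle\ge(1-o(1))(1-\varepsilon)^{3/2}\,r\sqrt n\,\Lambda .
$$

The tensor $\mathcal Y$ lies in the tensor product of the returned spaces. The captured energy is therefore at least $\langle\mathcal A,\mathcal Y\rangle^2/r$. It suffices to take $\varepsilon=\min\{\eta,1\}/4$.

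Each slice of $\mathcal C$ has a bounded number of nonzero entries. So each of the $O(r)$ steps needs a bounded number of tensor–vector products, at $O(N)$ operations each, and one orthogonalization, at $O(nr)$ operations. ∎

## 4. Energy of the best approximation

We bound the optimum by Guerra's interpolation method [10]. The required covariance inequality holds when the *overlaps* $Q_k=U_k^TU_k'$ of two tuples of factor matrices are symmetric, which they need not be. Panchenko [18] showed that a small perturbation forces overlaps to be symmetric. We give a short quantitative proof of the case that we need.

In Lemmas 4.1 and 4.2 we allow any sizes and ranks with $r_k\le n_k\le Kn$ and $r_k\le Kr$. We assume throughout that $r\le n^{1/(d+70)}$.

### 4.1. Symmetry of the overlaps

Consider a finite set of *states* $\sigma$, each of which specifies matrices $U_1,\dots,U_d$ with orthonormal columns. Let $H$ be a centered Gaussian process on the states, with variance at most $Knr$.

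Put $s=n^{3/8}$. For each mode $k$ and each pair of columns $i<j$, let $\psi=(\mathbf u_{k,i}+\mathrm i\,\mathbf u_{k,j})/\sqrt2$. For each of the three unit vectors $\Psi\in\{\psi,\ \psi\otimes\psi,\ \psi\otimes\bar\psi\}$, form the term

$$
s\operatorname{Re}\big(\zeta Z(\sigma)\big),\qquad Z(\sigma)=\mathbf g^*\Psi(\sigma).
$$

Here $\mathbf g$ has standard normal real and imaginary parts, $\zeta$ is uniform on the square $[1,2]+\mathrm i[1,2]$, and all these variables are independent of each other and of $H$. Let $P(\sigma)$ be the sum of all terms. Given the parameters $\zeta$, its variance is $O(s^2r^2)=o(nr)$.

Draw states $\sigma^1,\sigma^2,\sigma^3$ independently, with probabilities proportional to $e^{H+P}$. For fixed $\zeta$, let $\mathbf E$ denote expectation over these draws and all Gaussian variables. Let $Q_k$ be the overlap of $\sigma^1$ and $\sigma^2$.

**Lemma 4.1** (Overlaps are nearly symmetric). $\ \mathbb E_\zeta\mathbf E\|Q_k-Q_k^T\|_F\le Kr^{33/32}n^{-1/64}=o(1)$.

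*Proof.* We first derive approximate Ghirlanda–Guerra identities [9], following [17, Chapter 3]. Fix one term of $P$ and put $\kappa_{ab}=\Psi(\sigma^a)^*\Psi(\sigma^b)$. For a bounded function $f$ of $(\sigma^1,\sigma^2)$, Gaussian integration by parts gives

$$
\mathbf E\,\overline{Z(\sigma^1)}=s\zeta\,\mathbf E[1-\kappa_{12}],\qquad
\mathbf E\big[f\,\overline{Z(\sigma^1)}\big]=s\zeta\,\mathbf E[f(1+\kappa_{12}-2\kappa_{13})].
$$

Consequently,

$$
\big|2\mathbf E[f\kappa_{13}]-\mathbf Ef\,\mathbf E\kappa_{12}-\mathbf E[f\kappa_{12}]\big|\le\|f\|_\infty\,s^{-1}\mathbf E|Z-\mathbf EZ| .\tag{4.1}
$$

To bound the right side, regard $\varphi=\log\sum_\sigma e^{H+P}$ as a function of $x=\operatorname{Re}\zeta\in[0,3]$, and let $\bar\varphi=\mathbf E\varphi$. Both functions are convex. The first identity above gives $|\bar\varphi'|\le Ks^2$. Property 2.2 gives $\mathbf E|\varphi-\bar\varphi|\le v:=K\sqrt{nr}$.

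Now $\varphi'/s$ and $\varphi''/s^2$ are the mean and variance of $\operatorname{Re}Z$ over a draw of $\sigma$. Since $\int_1^2\bar\varphi''\le Ks^2$, this variance is $O(1)$ on average. For the mean, convexity gives, for $0<u\le1$,

$$
\mathbf E|\varphi'(x)-\bar\varphi'(x)|\le\bar\varphi'(x+u)-\bar\varphi'(x-u)+3v/u .
$$

The integral over $x\in[1,2]$ is at most $Ks^2u+3v/u$, which is $O(s\sqrt v)$ for $u=\sqrt v/s$. The same argument applies to $\operatorname{Im}\zeta$ and $\operatorname{Im}Z$.

Fix $k,i,j$, and let $\delta$ be the sum of $s^{-1}\mathbf E|Z-\mathbf EZ|$ over the three associated terms. We have shown that

$$
\mathbb E_\zeta\delta\le K\sqrt v/s\le Kr^{1/4}n^{-1/8}.\tag{4.2}
$$

Let $\kappa$ now denote the kernel of $\psi$. The other two kernels are $\kappa^2$ and $|\kappa|^2$. Put $b=\operatorname{Im}\kappa$. Then $b$ is antisymmetric in the two states, and

$$
b_{12}=\tfrac12(Q_k-Q_k^T)_{ij},\qquad b^2=\tfrac12\big(|\kappa|^2-\operatorname{Re}\kappa^2\big).
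$$

So, for real $f$, inequality (4.1) holds for the kernels $b$ and $b^2$, with right side $\|f\|_\infty\delta$. Write $c_2=\mathbf Eb_{12}^2$ and $c_4=\mathbf Eb_{12}^4$. Since $\mathbf Eb_{12}=0$, we have, up to errors $O(\delta)$,

$$
\mathbf E[b_{12}b_{13}]=\frac{c_2}2,\qquad
\mathbf E[b_{12}^3b_{13}]=\frac{c_4}2,\qquad
\mathbf E[b_{12}^2b_{13}^2]=\frac{c_2^2+c_4}2 .
$$

The first relation and exchangeability give

$$
\mathbf E(b_{12}+b_{23}-b_{13})^2=3c_2-6\,\mathbf E[b_{12}b_{13}]=O(\delta).
$$

We may assume $\delta\le1$. As $|b|\le1$, the other two relations give

$$
c_4=\mathbf Eb_{23}^4=\mathbf E(b_{13}-b_{12})^4+O(\sqrt\delta)=2c_4-4c_4+3(c_2^2+c_4)+O(\sqrt\delta).
$$

Hence $c_2\le K\delta^{1/4}$. Sum over the $O(r^2)$ pairs $i<j$, and apply Jensen's inequality and (4.2). ∎

### 4.2. A comparison inequality

**Lemma 4.2** (Comparison with Gaussian matrices). *Let $M\ge1$ be an integer with $\log M\le Knr$. For $\alpha\le M$, let $\gamma_\alpha$ be standard normal and let $G_{k,\alpha}$ be $n_k\times r_k$ Gaussian matrices, all independent. Then*

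$$
\mathbb E\operatorname{opt}(\mathcal A)+\sqrt{d-1}\;\mathbb E\max_\alpha\gamma_\alpha\le\mathbb E\max_\alpha\sum_k\|G_{k,\alpha}\|_F+o(\sqrt{nr}).
$$

*Proof.* Take the nets of (2.1) and fix $\mathcal C\in\Gamma$. Put $\Sigma_k=(\mathcal C_{(k)}\mathcal C_{(k)}^T)^{1/2}$, so that $\|\Sigma_k\|_F=1$. Let $\mathcal A_\alpha$ be independent copies of $\mathcal A$. On the states $\sigma=(U,\alpha)\in\Omega\times\{1,\dots,M\}$, define the independent processes

$$
X(\sigma)=\langle\mathcal A_\alpha,(U_1,\dots,U_d)\cdot\mathcal C\rangle+\sqrt{d-1}\,\gamma_\alpha,\qquad
Y(\sigma)=\sum_k\langle G_{k,\alpha},U_k\Sigma_k\rangle .
$$

Both have variance $d$. Let $\Delta$ be the covariance of $X$ minus that of $Y$. It vanishes for $\alpha\ne\alpha'$. For $\alpha=\alpha'$,

$$
\Delta=\langle\mathcal C,(Q_1,\dots,Q_d)\cdot\mathcal C\rangle+d-1-\sum_k\langle\mathcal C,(I,\dots,Q_k,\dots,I)\cdot\mathcal C\rangle .
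$$

For $t_k\in[-1,1]$, induction based on $(1-t)(1-t')\ge0$ gives $\prod_kt_k+d-1-\sum_kt_k\ge0$. Symmetric contractions acting in different modes are simultaneously diagonalizable. So $\Delta\ge0$ if all $Q_k$ are symmetric. Replacing each $Q_k$ by its symmetric part therefore shows that, in general,

$$
\Delta\ge-\sum_k\|Q_k-Q_k^T\|_F .
$$

Let $\beta=B\sqrt{nr}$, with $B$ constant, and put

$$
F(t)=\mathbb E\log\sum_\sigma\exp\Big(\beta\big(\sqrt t\,X+\sqrt{1-t}\,Y\big)+P\Big).
$$

Gaussian integration by parts gives $F'(t)=-\frac12\beta^2\,\mathbb E_\zeta\mathbf E\,\Delta(\sigma^1,\sigma^2)$. By Lemma 4.1, $F'(t)\le o(nr)$, uniformly in $t$ and $\mathcal C$. By Jensen's inequality, removing $P$ changes $F$ by at most half its largest variance, which is $o(nr)$. Comparing the logarithm of a sum with its largest term, we obtain

$$
\mathbb E\max X\le\mathbb E\max Y+\frac{\log(|\Omega|M)}\beta+o(\sqrt{nr}).
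$$

On the right, $\max Y\le\max_\alpha\sum_k\|G_{k,\alpha}\|_F$. On the left, select the $\alpha$ that maximizes $\gamma_\alpha$. It is independent of the $\mathcal A_\alpha$, so

$$
\mathbb E\max X\ge\mathbb E\max_{U\in\Omega}\langle\mathcal A,(U_1,\dots,U_d)\cdot\mathcal C\rangle+\sqrt{d-1}\;\mathbb E\max_\alpha\gamma_\alpha .
$$

The maximum over $\Omega$ is a $1$-Lipschitz function of $\mathcal A$. Also maximizing over $\mathcal C\in\Gamma$ therefore adds at most $K\sqrt{\log|\Gamma|}=o(\sqrt{nr})$ to the largest expectation, because $r^{d-1}=o(n)$. By (2.1) and (2.2), passing to $\operatorname{opt}(\mathcal A)$ adds $O(\varepsilon\sqrt{nr})$. Let $n\to\infty$, then $B\to\infty$, then $\varepsilon\to0$. ∎

*Proof of Theorem 1.1, part 2.* Put $\mu=m\sqrt{nr}$, $M=\lceil e^{(d-1)\mu^2/2}\rceil$ and $a_k=\mu(1+z_k)/z_k$. By (2.3), $n_kr_k=\mu^2(1+z_k)/z_k^2$. Use $\|G\|_F\le\frac12(a_k+\|G\|_F^2/a_k)$ and the moment generating function of a chi-square variable. As $\mu/a_k=z_k/(1+z_k)$, this gives

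$$
\frac1\mu\log\mathbb E\,e^{\mu\|G_{k,\alpha}\|_F}\le\frac{a_k}2+\frac{n_kr_k}{2\mu}\log(1+z_k)=\frac\mu2\Big(1+J(z_k)+\frac2{z_k}\Big).
$$

Since $\sum_kJ(z_k)=1$, it follows that

$$
\mathbb E\max_\alpha\sum_k\|G_{k,\alpha}\|_F\le\frac{\log M}\mu+\frac{(d+1)\mu}2+\mu\sum_k\frac1{z_k}=\mu\Big(d+\sum_k\frac1{z_k}\Big)+o(1).
$$

Moreover, $\sqrt{d-1}\,\mathbb E\max_\alpha\gamma_\alpha=(1-o(1))(d-1)\mu$. Lemma 4.2 gives $\mathbb E\operatorname{opt}(\mathcal A)\le(\Lambda+o(1))\sqrt{nr}$. As $\operatorname{opt}$ is $1$-Lipschitz, Property 2.2 completes the proof. ∎

## 5. Comparison with other methods

In this section we consider the cubic case, $n_k=n$ and $r_k=r$.

### 5.1. The truncated MLSVD

No ordering of whole modes comes close to the optimum at large rank.

**Theorem 5.1** (Energy of the (S)T-MLSVD). *Let $r\le n^{1/(d+70)}$ and $\eta>0$. With probability tending to one, the T-MLSVD, and the ST-MLSVD in every processing order, capture at most $(4+\eta)nr$.*

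*Proof.* It suffices to consider the order $1,\dots,d$. Unfold $\mathcal A$ into an $n^{d-2}\times n^2$ matrix $A$. In both algorithms, the first $d-2$ factor matrices are functions of $AA^T$. The law of $S=(U_1\otimes\cdots\otimes U_{d-2})^TA$ is therefore invariant under right multiplication by orthogonal matrices. Hence $S$ has the law of $RG$, where

$$
R=(SS^T)^{1/2}(GG^T)^{-1/2}
$$

and $G$ is an independent $r^{d-2}\times n^2$ Gaussian matrix.

Apply Property 2.2 to $A^T$ and the unit tensors of order $d-2$ with multilinear rank at most $(r,\dots,r)$. With (2.2), it gives $\|S\|\le(1+o(1))n$ in probability. The smallest singular value of $G$ is $(1-o(1))n$. Thus $\|R\|\le1+o(1)$.

The captured energy is at most $\max_{U,U'}\|S(U\otimes U')\|_F^2$. For $RG$ in place of $S$, this is at most $\|R\|^2\operatorname{opt}(\mathcal G)^2$, where $\mathcal G$ is $G$ viewed as an $r\times\cdots\times r\times n\times n$ tensor. Lemma 4.2 with $M=1$ gives

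$$
\mathbb E\operatorname{opt}(\mathcal G)\le2\sqrt{nr}+(d-2)r+o(\sqrt{nr}).
$$

Concentration finishes the proof. ∎

### 5.2. Rank one

The condition $r\ge r_0$ cannot be dropped for methods based on few tensor–vector products. The next theorem gives the same value as [13]. It replaces the Lipschitz assumption by a bound on the number of products, in the spirit of the matrix lower bounds in [20].

**Theorem 5.2** (A barrier at rank one). *Suppose that a possibly randomized method accesses $\mathcal A$ only through $T=o(n)$ adaptively chosen tensor–vector products, and returns unit vectors $\mathbf u_1,\dots,\mathbf u_d$. For every $\eta>0$, with probability tending to one,*

$$
\langle\mathcal A,\mathbf u_1\otimes\cdots\otimes\mathbf u_d\rangle^2\le(4(d-1)+\eta)\,n .
$$

*Proof.* Fix the random choices of the method, and give it more information as follows. At steps $t=1,\dots,d(T+1)$, cycling through the modes, it picks a unit vector $\mathbf e_t$ orthogonal to its earlier picks in that mode. Let $\tau$ be a tuple of steps, one from each mode other than $k$. The product $\mathcal A_{(k)}\bigotimes_{t\in\tau}\mathbf e_t$ is revealed after step $s(\tau)=\max\tau$. One cycle simulates one product of the original method, and the last cycle places each $\mathbf u_k$ in the span of the picks.

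Let $\mathbf g_\tau$ be the component of this product orthogonal to the mode-$k$ picks made before $s(\tau)$. Consider the inner product of $\mathcal A$ with a tensor product of $d$ picks. If $\mathbf e_t$ is the latest of them and $\tau$ lists the others, it equals $\langle\mathbf g_\tau,\mathbf e_t\rangle$. So the $\mathbf g_\tau$ determine everything that is revealed. As in Section 3.3, they are measurements on mutually orthogonal subspaces.

Add to each $\mathbf g_\tau$ an independent standard Gaussian vector in the span of the mode-$k$ picks before $s(\tau)$. By Property 2.1, the results are independent standard Gaussian vectors. The matrix $G_k$ whose columns are the $\mathbf g_\tau$ of mode $k$ is thus the conditional expectation, given $\mathcal A$, of a Gaussian matrix.

Fix $\varepsilon>0$. Let $\mathcal V$ be $2/\varepsilon$ times the convex hull of the elementary tensors of norm at most one in $(\mathbb R^{T+1})^{\otimes(d-1)}$. By Jensen's inequality, Property 2.2 and (2.2),

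$$
\delta_k:=\sup_{\mathbf v\in\mathcal V}\big(\|G_k\mathbf v\|-\sqrt n\|\mathbf v\|\big)\ge0
$$

has mean $O(\sqrt{T+1}/\varepsilon)=o(\sqrt n)$.

Let $x_t$ be the coordinate of the output along $\mathbf e_t$, and put $x_\tau=\prod_{t\in\tau}x_t$. Then

$$
\langle\mathcal A,\mathbf u_1\otimes\cdots\otimes\mathbf u_d\rangle=\sum_k\sum_{\tau,t}x_\tau x_t\langle\mathbf g_\tau,\mathbf e_t\rangle,\tag{5.1}
$$

where $t$ runs over the steps of mode $k$, and only terms with $t>s(\tau)$ can be nonzero. Let $q_k(t)$ be the sum of $x_s^2$ over the mode-$k$ steps $s\le t$, and let $\bar q(t)=\frac1d\sum_kq_k(t)$. Define

$$
\lambda(q)=\varepsilon+\sqrt{(d-1)q^{d-2}},\qquad\lambda_\tau=\lambda(\bar q(s(\tau))),\qquad\lambda_t=\lambda(\bar q(t-1)).
$$

In every nonzero term, $\lambda_\tau\le\lambda_t$. The $k$th sum in (5.1) therefore equals $\int_0^{\lambda(1)}\langle G_k\mathbf v_\theta,\mathbf y_\theta\rangle\,\mathrm d\theta$, where

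$$
\mathbf v_\theta=\Big(\frac{x_\tau\,1_{\{\lambda_\tau>\theta\}}}{\lambda_\tau}\Big)_\tau,\qquad
\mathbf y_\theta=\sum_{t:\ \lambda_t>\theta}x_t\mathbf e_t .
$$

For each $s$, the array $(x_\tau1_{\{s(\tau)\le s\}})_\tau$ is an elementary tensor of norm at most one. Summation by parts writes $\mathbf v_\theta$ as a combination of these arrays, with absolute coefficient sum at most $2/\varepsilon$. So $\mathbf v_\theta\in\mathcal V$, and the absolute value of the $k$th sum is at most

$$
\frac{\sqrt n}2\int\big(\|\mathbf v_\theta\|^2+\|\mathbf y_\theta\|^2\big)\mathrm d\theta+\lambda(1)\delta_k
=\frac{\sqrt n}2\Big(\sum_\tau\frac{x_\tau^2}{\lambda_\tau}+\sum_t\lambda_tx_t^2\Big)+\lambda(1)\delta_k .
$$

Now sum over $k$. Since $\lambda$ is increasing, the terms $\lambda_tx_t^2$ total at most $d\int_0^1\lambda$. For the other terms, Maclaurin's inequality gives

$$
\sum_k\ \sum_{s(\tau)\le s}x_\tau^2=\sum_k\prod_{j\ne k}q_j(s)\le d\,\bar q(s)^{d-1},
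$$

with equality at the last step. As $1/\lambda$ is decreasing, summation by parts bounds their total by $d\int_0^1(d-1)q^{d-2}\lambda(q)^{-1}\mathrm dq$.

Each of the two totals is at most $2\sqrt{d-1}+d\varepsilon$. Hence the absolute value of (5.1) is at most $(2\sqrt{d-1}+d\varepsilon+o(1))\sqrt n$ in probability. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 6. Conclusions

For a Gaussian tensor and a rank that is large, but at most a small power of the mode length, the best multilinear rank approximation can be approached in captured energy with $O(r)$ tensor–vector products. Such methods cannot achieve this at rank one in the cubic case. The difference comes from the freedom to choose a banded core, along which the columns can be completed in sequence.

The results are asymptotic. We have not estimated $r_0$ or the constant in the operation count, and we make no claim about performance at the sizes used in [23]. The exponent $1/(d+70)$ comes from Lemma 4.1 and has not been optimized. Some restriction on $r$ is necessary, because any fixed choice of factor matrices already captures an energy of order $r^d$. It remains open whether part 2 of Theorem 1.1 holds whenever $r^{d-1}=o(n)$, and what energy HOOI reaches in this range.
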